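# How Cautious Must Optimistic Hedge Be? Lower Bounds for Adaptive Step Sizes and a Nearly Matching Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha and Luo (2026) showed that Optimistic Hedge attains $O(\sqrt n\log d)$ regret in $n$-player, $d$-action general-sum games if players who perform well reduce their step sizes. Their rule can reduce them by a factor polynomial in the horizon $T$. We ask how much of this slowdown can be removed.

We prove a lower bound for all deterministic step-size rules, including player-specific, history-dependent, nonmonotone and discontinuous ones. Let $T$ be large and $n\ge10\log T$. If the inverse step sizes stay below $c_\varepsilon\sqrt{n\log T}$, then in some two-action game a player's regret reaches $T^{1-\varepsilon}/\sqrt n-1$ by round $T$. For rules whose inverse step sizes are at least $\sqrt n$, as theirs are, the threshold rises to $c_\varepsilon\sqrt n\log T/(\log\log T)^2$.

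The second threshold is tight up to an $O((\log\log T)^2)$ factor. We give a closed-form, horizon-free rule with self-play regret $O(\sqrt n\log d)$ whose inverse step sizes in round $t$ are $O(\sqrt n\log(2t))$.

## 1 Introduction

When all players of a finite game have small external regret, their average joint play is an approximate coarse correlated equilibrium. Optimistic Hedge (Rakhlin and Sridharan, 2013) is a standard way to obtain small regret in self-play. With a suitable constant step size its regret is bounded independently of the horizon (Ha, 2026b). With three or more players, however, that bound must be exponential in the numbers of players and actions (Dagan et al., 2026).

Ha and Luo (2026) removed this obstacle with *Cautiously Adaptive Optimistic Hedge* (CAOH). A CAOH player starts from inverse step size $\Theta(\sqrt n)$ and raises it when its *soft regret*, an entropy-regularized version of regret, grows in magnitude. In particular, it slows down when it is doing well. The resulting regret is $O(\sqrt n\log d)$, but the inverse step sizes can become polynomial in $T$ (Proposition 3.4). The known lower bound concerns constant step sizes, so it leaves open whether a better adaptive rule could avoid slowing down altogether.

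> *How small must adaptive step sizes become for Optimistic Hedge to have constant regret?*

**Contributions.** For deterministic rules with inverse step sizes at least $\sqrt n$, and $n\ge10\log T$ players, we show that the required slowdown factor is $(\log T)^{1+o(1)}$. There are three parts.

- **A lower bound for arbitrary deterministic adaptation.** If such a rule slows down by less than a small multiple of $\log T/(\log\log T)^2$, its regret reaches $T^{1-\varepsilon}/\sqrt n-1$ in a two-action game. Without any lower limit on the inverse step sizes, the same holds with $\sqrt{\log T}$ as the factor (Theorem 3.1).
- **Cautiousness is necessary.** If CAOH responds only to positive soft regret, its worst-case regret in two-action games rises from $O(\sqrt n)$ to $\Omega(n^{3/2}/\log^2n)$, for every base inverse step size at least $1$ (Corollary 3.2).
- **A logarithmic slowdown is enough.** A closed-form rule keeps the $O(\sqrt n\log d)$ self-play bound while slowing down by only $O(\log(2t))$ in round $t$ (Theorem 3.3).

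The lower bound rests on one observation. A player whose two optimistic cumulative losses are tied plays uniformly, whatever its step size. We arrange for different players to be tied in consecutive rounds, so the product of their actions has mean exactly zero in each of those rounds. Leaving one round out produces an isolated spike that no choice of step sizes can smooth.

## 2 Related work

**Table 1.** Optimistic Hedge in self-play. Our lower bounds assume large $T$ and $n\ge10\log T$, and concern the largest regret up to round $T$. The bound of Dagan et al. assumes $n\ge3$ and large $d$ and $T$.

| Reference | Rule | Inverse step sizes | Regret |
|---|---|---|---|
| Ha (2026a) | constant | $\Theta(\sqrt n\log T)$ | $O(\sqrt n\log d\log T)$ |
| Dagan et al. (2026) | constant, common | above an absolute constant | $2^{\Omega(nd)}$ |
| Ha and Luo (2026) | CAOH | $O(\sqrt n+\sqrt T)$ | $O(\sqrt n\log d)$ |
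| **Theorem 3.1(a)** | any deterministic | at most $c_\varepsilon\sqrt{n\log T}$ | $\ge T^{1-\varepsilon}/\sqrt n-1$ |
| **Theorem 3.1(b)** | any deterministic | from $\sqrt n$ to $\frac{c_\varepsilon\sqrt n\log T}{(\log\log T)^2}$ | $\ge T^{1-\varepsilon}/\sqrt n-1$ |
| **Theorem 3.3** | Algorithm 1 | $O(\sqrt n\log T)$ | $O(\sqrt n\log d)$ |

**Regret upper bounds.** The horizon dependence for Optimistic Hedge fell from $T^{1/4}$ (Syrgkanis et al., 2015) to $\log^4T$ (Daskalakis et al., 2021) and then $\log T$ (Ha, 2026a). Other dynamics attain constant regret (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026). The principle of slowing down successful players is due to Soleymani et al. (2025).

**Lower bounds.** Dagan et al. (2026) use frequency doubling to create oscillations too fast for the optimistic prediction. Their bound is exponential in $nd$ and covers much smaller step sizes than ours, but it requires one fixed, common step size. We borrow frequency doubling to build a clock. Ha and Luo (2026) prove linear regret for one particular adaptive rule, and use auxiliary timer players in their experiments. Tsuchiya (2026) proves an $\Omega(\log d)$ bound for all deterministic dynamics in zero-sum games. Against an adversary, Gravin et al. (2017) handle time-varying Hedge step sizes with alternating and one-sided loss sequences. Our final step uses the same two patterns.

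**Techniques for the upper bound.** Variance-based learning rates go back to Cesa-Bianchi et al. (2007). The idea that growing inverse step sizes make second-order errors summable is from Ha and Luo (2026). Our estimate of high-order differences follows Daskalakis et al. (2021) and Ha (2026a). Comparison with frozen dynamics on short windows, and a complex-analytic route to the factor $\sqrt n$, appear in Dagan et al. (2026). The new difficulty is that some players are still adapting while others have stopped.

## 3 Problem setup, algorithm, and main results

### 3.1 Setup and notation

Each of $n$ players has at most $d$ actions, where $d\ge2$, and a loss function with values in $[0,1]$. In round $t$, player $i$ plays a mixed strategy $x_i^t$ and observes the vector $\ell_i^t$ of its actions' expected losses. Put $\ell_i^0=0$ and $L_i^t=\sum_{s\le t}\ell_i^s$. The regret is $R_i^t=\sum_{s\le t}\langle x_i^s,\ell_i^s\rangle-\min_aL_{i,a}^t$. Optimistic Hedge plays

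$$x_i^t=\operatorname{softmax}\big(-(L_i^{t-1}+\ell_i^{t-1})/\beta_i^t\big).\tag{1}$$

A *step-size rule* specifies, for each $i$ and $t$, a deterministic map from $(\ell_i^1,\dots,\ell_i^{t-1})$ to $\beta_i^t\in(0,\infty)$. These maps may depend on $n$, $d$ and $T$, and are otherwise arbitrary. A rule *stays in* an interval if, under self-play in every $n$-player two-action game, all $\beta_i^t$ with $t\le T$ lie in that interval.

We write $\operatorname{Var}_x(v)$ for the variance of $v_a$ when $a\sim x$, and $\operatorname{osc}(v)=\max_av_a-\min_av_a$. Logarithms are natural unless a base is shown.

### 3.2 Mildly Cautious Optimistic Hedge

Let $\Lambda=16(1+\log d)$, and let $k_t$ be the least $k\in\{1,2,4,8,\dots\}$ with $2^k\ge t$.

> **Algorithm 1: Mildly Cautious Optimistic Hedge (MCOH), for player $i$.**
> Start from $\beta_i^1=\beta$. In round $t$, play (1), observe $\ell_i^t$, and put $y_i^t=2\ell_i^t-\ell_i^{t-1}$. Then set
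> $$\beta_i^{t+1}=\begin{cases}\beta_i^t+\operatorname{Var}_{x_i^t}(y_i^t)/(\Lambda\beta_i^t)&\text{if }\beta_i^t<\beta k_t,\\ \beta_i^t&\text{otherwise.}\end{cases}$$

We call the player *free* in the first case and *capped* in the second.

### 3.3 Main results

**Theorem 3.1 (Lower bound for adaptive step sizes).** Fix $\varepsilon\in(0,1)$ and put $c=10^{-8}\varepsilon^2$. Let $T$ be sufficiently large in terms of $\varepsilon$, and let $n\ge10\log T$. Suppose a step-size rule satisfies one of the following.

(a) It stays in $(0,B]$, where $B\le c\sqrt{n\log T}$.

(b) It stays in $[B/K,B]$, where $K\ge1$ and
$$\sqrt n\le B\le\frac{c\sqrt n\log T}{\log\log T\cdot\log(K\log T)}.$$

Then there is an $n$-player two-action game in which
$$\max_{t\le T}R_n^t\ge T^{1-\varepsilon}/\sqrt n-1.$$
There is also such a game in which, while players $1,\dots,n-1$ follow the rule, $\max_{t\le T}R_n^t\ge T^{1/2-\varepsilon}$ for **every** positive nondecreasing sequence $(\beta_n^t)_t$.

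Taking $K=\log T$ gives the corresponding row of Table 1. The last statement says that a player cannot protect itself by slowing down, even if it knows the game. Its opponents have to slow down too.

**Corollary 3.2 (Cautiousness is necessary).** There is an absolute constant $c'>0$ such that the following hold for large $n$.

(i) A rule that stays in $(0,c'n]$, or in $[1,c'n^{3/2}/\log^2n]$, at all horizons has regret $2^{\Omega(n)}$ in some two-action game.

(ii) Fix $C\ge1$. Suppose that, for some $\beta\ge1$, a rule always satisfies
$$\beta\le\beta_i^t\le C\big(\beta+\max\{0,R_i^1,\dots,R_i^{t-1}\}\big).$$
Then its worst-case regret over two-action games and horizons is $\Omega(n^{3/2}/(C\log^2n))$.

CAOH uses $\beta_i^{t+1}=(\beta^2+(\hat R_i^t/\Lambda)^2)^{1/2}$, where the soft regret satisfies $\hat R_i^t\le R_i^t$. Part (ii) therefore applies once $\hat R_i^t$ is replaced by its positive part.

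**Theorem 3.3 (Constant regret with a logarithmic slowdown).** There are absolute constants $C_0$ and $C$ with the following property. If all players use MCOH with $\beta=C_0\sqrt n$, then $\beta\le\beta_i^t\le2\beta\log_2(2t)$, and for every game, player $i$ and horizon $T$,
$$R_i^T\le C\sqrt n\log d-\frac1{90}\sum_{t=1}^T\frac{\operatorname{Var}_{x_i^t}(\ell_i^t)}{\beta_i^t}.$$

The smaller slowdown changes what the players can earn. CAOH's regret is never below $-O(\sqrt{T\log d})$, because $(\hat R_i^T)^2\le\frac32\Lambda T$ (Ha and Luo, 2026, Appendix E). Appendix C proves the following contrast.

**Proposition 3.4.** Let $T$ be large and $n=\lceil10\log T\rceil$. In some two-action game, CAOH with $\beta=128\sqrt n$ uses an inverse step size above $T^{1/20}/7$ by round $T$. In some two-action game, self-play of MCOH gives a player regret at most $-T/\log^{30}T$ at some round $t\le T$.

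## 4 Analysis

This section derives the main results from six lemmas. Omitted proofs are in Appendices A and B.

### 4.1 From isolated spikes to regret

In the lower bound, actions are $\pm1$. Player $i$ has loss $\frac12(1-a_if(a_1,\dots,a_{i-1}))$ for some function $f$ with values in $[-1,1]$, which we call its *test*. A player's trajectory is determined by its own test and those of earlier players. We may therefore choose each test with full knowledge of the earlier trajectories.

Write $\mathbb E_t$ and $\Pr_t$ for expectation and probability under the product of the round-$t$ strategies. For a function $f$ of the actions, put $f_t=\mathbb E_tf$ and $f_0=0$. Its *gap* is
$$G_t=\sum_{s<t}f_s+f_{t-1}.$$
A player with test $f$ has mean action $\bar a_t=\tanh(G_t/(2\beta_i^t))$ and regret
$$R_i^t=\tfrac12\Big|\sum_{s\le t}f_s\Big|-\tfrac12\sum_{s\le t}\bar a_sf_s.\tag{2}$$

**Lemma 4.1 (Spikes).** Under the hypotheses of Theorem 3.1, one can choose

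- tests for players $1,\dots,n-1$,
- a number $\delta\in[T^{-\varepsilon/3},1]$, and
- rounds $W<s_1<\dots<s_M\le T$, with no two $s_j$ adjacent and with $M\ge T/\log^{28}T$ even,

so that the following holds. For every $\omega\in[-1,1]^M$, some test $f$ for player $n$ satisfies
$$\sum_{t\le W}f_t=0,\qquad\sum_{t\le W}|f_t|\le\tfrac12,\qquad\Big|f_t-\delta\sum_j\omega_j\mathbf 1\{t=s_j\}\Big|\le T^{-2}\quad(W<t\le s_M).$$

**Proof of Theorem 3.1.** Take $\omega=(\frac12,-1,1,-1,\dots)$. For $j\ge2$ we have $G_{s_j}=-\omega_j\delta/2+O(1/T)$, so player $n$ favors the wrong action at every such spike. Hence, for $k\le M$,
$$-\frac12\sum_{s\le s_k}\bar a_sf_s\ge\frac\delta2\sum_{j=2}^k\tanh\frac{\delta}{6\beta_n^{s_j}}-1.\tag{3}$$
Both cases have $B\le\sqrt n\log T$. By (2),
$$R_n^{s_M}\ge\Omega\Big(\frac{M\delta^2}{\sqrt n\log T}\Big)-1\ge\frac{T^{1-\varepsilon}}{\sqrt n}-1.$$

For the second statement, keep $\omega_j$ for $j\le k=M/2$ and set $\omega_j=1$ afterwards. If $\beta_n^{s_k}\le\delta\sqrt M$, then (3) and monotonicity give $R_n^{s_k}=\Omega(\delta\sqrt M)$.

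Otherwise, consider the next $r=\lfloor\sqrt M\rfloor$ spikes. At each of them $|G_t|\le\delta r$, so $\bar a_t\le\frac12$. By (2) and (3),
$$R_n^{s_{k+r}}\ge\tfrac12\delta(r-1)-\tfrac14\delta r-2=\Omega(\delta\sqrt M).$$
In both cases the regret exceeds $T^{1/2-\varepsilon}$. ∎

**Proof of Corollary 3.2.** For (i), apply Theorem 3.1 with $\varepsilon=\frac12$ and $T=\lfloor e^{n/10}\rfloor$, taking $K=B$ in case (b).

For (ii), let $\rho$ be the worst-case regret. A player with test $f\equiv1$ has $\bar a_t\le\frac12$ for $t\le\beta$, so $\rho\ge\beta/8$. The rule therefore stays in $[1,9C\rho]$. If $9C\rho\le c'n^{3/2}/\log^2n$, then (i) gives $\rho\ge2^{\Omega(n)}$, a contradiction. ∎

### 4.2 Exact ties under arbitrary step sizes

A *gate* is a group of $g$ players with a common test, where $g$ is odd. Its *output* $\xi\in\{\pm1\}$ is the majority of their actions. If their inverse step sizes are at most $B$, its *width* is $7B/\sqrt g$.

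**Lemma 4.2 (Gates).** Consider a gate of width at most $b$, with gap $G_t$. If $G_t=0$, then $\mathbb E_t\xi=0$. Otherwise,
$$\Pr\nolimits_t[\xi\ne\operatorname{sign}G_t]\le\frac1{1+e^{2|G_t|/b}},\qquad\text{so}\qquad|\mathbb E_t\xi|\ge\tanh(|G_t|/b).$$
In case (b) of Theorem 3.1, also $|\mathbb E_t\xi|\le K|G_t|$.

To produce many spikes with few gates, we use a clock. A *clock* consists of rounds $1=t_0<\dots<t_N\le T$ and a *label* $J\in\{1,\dots,N\}$ that is a function of the actions. Its *cells* are $I_j=[t_{j-1},t_j)$. Given a margin $W$, its *cores* are $I_j^\circ=[t_{j-1}+W,t_j-W)$. Its *error* is the maximum of $\Pr_t[J\ne j]$ over all $j$ and $t\in I_j^\circ$. A round is *near* a cell if it is within distance $W$ of that cell.

**Lemma 4.3 (Clock and ramps).** Let $T$ be large, $\log T\le b\le T^{1/20}$, and $W=\lceil b^6\rceil$. With at most $\log_2T+3$ gates of width at most $b$, one can build a clock of error at most $T^{-2}$ with $2M+1$ cells. Each cell has length at least $W^2/2$, and $M\ge T/b^{14}$ is even.

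Let $s_j$ be a middle round of $I_{2j}$. For each integer $u$ with $|u|\le W$, there is a test $f^{(u)}$ whose gap satisfies
$$\operatorname{sign}G_t=\operatorname{sign}(t-s_j-u),\qquad|G_t|\ge|t-s_j-u|/6$$
for all $j\le M$ and all $t$ near $I_{2j}$. In particular, $G_{s_j+u}=0$.

Lemma 4.1 follows by multiplying the outputs of gates with tests $f^{(u)}$ over a range of $u\ne0$. A further factor suppresses the rounds outside that range.

### 4.3 Constant regret under a logarithmic cap

Fix $T$ and define
$$\mathcal P_i=\sum_{t=1}^T\frac{\operatorname{Var}_{x_i^t}(\ell_i^t-\ell_i^{t-1})}{\beta_i^t},\qquad\mathcal V_i=\sum_{t=1}^T\frac{\operatorname{Var}_{x_i^t}(y_i^t)}{\beta_i^t}.$$

**Lemma 4.4 (Variance form of regret).** MCOH with $\beta\ge4$ satisfies $R_i^T\le\beta\log d+2\mathcal P_i-\mathcal V_i/16$.

*Proof.* For nondecreasing $\beta_i^t\ge4$, Lemmas 4.1, C.1 and D.1 of Ha and Luo (2026) give
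$$R_i^T\le\beta_i^T\log d+\mathcal P_i-\frac14\sum_{t=1}^T\frac{\operatorname{Var}_{x_i^t}(\ell_i^{t-1})}{\beta_i^t}.$$
The update gives $\beta_i^T\log d\le\beta\log d+\mathcal V_i/16$. Since $y_i^t=\ell_i^{t-1}+2(\ell_i^t-\ell_i^{t-1})$, the last sum is at least $\mathcal V_i/2-4\mathcal P_i$. ∎

We bound $\mathcal P_i$ through the high-frequency part of the joint play $\mu^t=\bigotimes_jx_j^t$. Extend strategies and inverse step sizes to $t\in\mathbb Z$ by holding them constant for $t\le1$ and for $t\ge T$. For a sequence $z$, put $\Delta z^t=z^{t+1}-z^t$ and $\|z\|_{\rm seq}=(\sum_t\|z^t\|^2)^{1/2}$. Measures carry the $1$-norm, and loss and logit vectors carry the $\infty$-norm.

A *filter* $A$ acts by $(Az)^t=\sum_uA_uz^{t-u}$. Its norm is $|A|=\sum_u|A_u|$, so $\|Az\|_{\rm seq}\le|A|\,\|z\|_{\rm seq}$. Its symbol is $\hat A(\omega)=\sum_uA_ue^{-\mathrm iu\omega}$. We call $A$ *smooth* if $\hat A$ is $C^\infty$, in which case $A_u$ decays faster than every power of $|u|$.

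Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\theta\in(0,1)$, let $\Phi$ have symbol $\chi(\omega/\theta)$. Then $\Phi_u=\theta\check\chi(\theta u)$, where $\check\chi$ is the inverse Fourier transform, so $|\Delta\Phi|=O(\theta)$. Fix $\theta$ such that $|\Delta\Phi|\le1/24$, and put $H=I-\Phi$.

In the next two lemmas all players use MCOH, $C_0$ is large, and the implicit constants do not depend on $C_0$.

**Lemma 4.5 (Prediction error).** $\sqrt{\mathcal P_i}\le\frac1{12}\sqrt{\mathcal V_i}+O\big((1+\|H\mu\|_{\rm seq})/\sqrt\beta\big)$.

**Lemma 4.6 (High frequencies under self-play).** $\|H\mu\|_{\rm seq}=O(\sqrt{n\Lambda})$.

**Proof of Theorem 3.3.** Each increment of $\beta_i^t$ is at most $1$, so $\beta_i^t\le\beta k_t+1\le2\beta\log_2(2t)$.

Lemmas 4.5 and 4.6 give $\mathcal P_i\le\mathcal V_i/72+O(n\Lambda/\beta)$. By Lemma 4.4,
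$$R_i^T\le\beta\log d+O(n\Lambda/\beta)-\mathcal V_i/30.$$
Finally, $\ell_i^t=y_i^t-(\ell_i^t-\ell_i^{t-1})$. The sum in the theorem is therefore at most $2\mathcal V_i+2\mathcal P_i\le3\mathcal V_i+O(n\Lambda/\beta)$. ∎

## 5 Conclusion

CAOH's polynomial slowdown can be reduced to a logarithmic one without changing the order of its self-play regret. For deterministic rules with inverse step sizes at least $\sqrt n$, and $n\ge10\log T$, this is optimal up to an $O((\log\log T)^2)$ factor. When arbitrarily large step sizes are allowed, our bounds differ by a factor of order $\sqrt{\log T}$. The lower bound does not cover randomized rules or a fixed number of players. MCOH's guarantee is for self-play, but a player can switch to an adversarially tuned algorithm if its regret ever exceeds that guarantee.

## AI use statement

This paper and its proofs were produced by an AI model, without experiments or machine verification.

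## Appendix A. Proofs for the lower bound

Throughout, $T$ is large and all rounds considered are at most $T$. Unused players receive the test $0$.

### A.1 Proof of Lemma 4.2

If $G_t=0$, all members play uniformly, so $\mathbb E_t\xi=0$.

By symmetry, suppose $G_t>0$. Member $k$ has mean $\tanh y_k$, where $y_k\ge y:=G_t/(2B)$. Majority is monotone, so we may take every $y_k=y$. The law of the sum $S$ of the actions is then its law at $y=0$ tilted by $e^{yS}$. Hence
$$\frac{d}{dy}\log\frac{\Pr_y[S>0]}{\Pr_y[S<0]}=\mathbb E_y[S\mid S>0]-\mathbb E_y[S\mid S<0]\ge\mathbb E_{y=0}|S|\ge\sqrt{g/3}.$$
The first inequality holds because tilting increases the first conditional mean and the second is negative. The second is Hölder's inequality with $\mathbb ES^2=g$ and $\mathbb ES^4\le3g^2$. The log-odds of $\xi$ are thus at least $G_t\sqrt g/(2\sqrt3B)\ge2G_t/b$.

In case (b), $|y_k|\le K|G_t|/(2B)$ and $g\le n\le B^2$. Pinsker's inequality against uniform play gives
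$$|\mathbb E_t\xi|\le\Big(2\sum_k\log\cosh y_k\Big)^{1/2}\le K|G_t|.\qquad∎$$

### A.2 Proof of Lemma 4.3

**Step 1: a clock with two cells.** Give a gate $\xi_0$ the test $1$. Its gap is $0$ at $t=1$ and $t$ afterwards. So $u_t=\Pr_t[\xi_0=-1]$ satisfies $u_1=\frac12$ and $u_t\le e^{-2t/b}$ for $t\ge2$. Let $U_t$ be the gap of $\mathbf 1\{\xi_0=-1\}$. Then $\frac12\le U_t\le b$ for $t\ge2$, and $U_t$ varies by at most $T^{-3}$ over $t\ge b^3$.

Put $p=\lfloor T/(20b)\rfloor\ge b^{18}$. Give a gate $\xi_1$ the test $\frac12(\mathbf 1\{\xi_0=-1\}/U_p-1/p)$. For $t\ge2$ its gap is $\frac12(U_t/U_p-t/p)$. This gap

- is at least $1/(8b)$ for $2\le t\le p/2$;
- is within $T^{-3}$ of $(p-t)/(2p)$ for $t\ge b^3$;
- vanishes at $t=p$.

Let $v_t=\mathbb E_t\xi_1$ and $V_t=\sum_{s<t}v_s$. By Lemma 4.2, $V$ is nondecreasing until $p$ and nonincreasing afterwards. Also $v_t\ge1/(9b^2)$ for $2\le t\le p/2$, so $V_W\ge b^4/10$ and $p/(20b^2)\le V_p\le p$.

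Let $t_1$ be the first $t>p$ with $V_t\le0$. Since $v_t\le-\frac34$ for $t\ge3bp$, we have $t_1\le5bp\le T/4$. Since $|v_t|\le1$, we have $t_1-p\ge p/(20b^2)\ge2W$. Thus every $t\ge t_1-W$ has $t-p\ge p/(40b^2)$, and so $v_t\le-1/(90b^3)$. It follows that
$$V_t\ge b^3/100\quad(W\le t\le t_1-W),\qquad V_t\le-b^3/100\quad(t\ge t_1+W).$$

A third gate with test $\xi_1$ has gap within $1$ of $V_t$. Its output labels two cells of equal length $L=t_1-1\ge p$, with error at most $T^{-3}$.

**Step 2: steering a gap exactly.** Consider any clock of error at most $T^{-2}$. Assign a slope $\lambda_j$ to each cell and let $G$ be the gap of the function $\lambda_J$. If $[t,t')$ meets at most three cells, then
$$\Big|G_{t'}-G_t-\sum_j\lambda_j\,|I_j\cap[t,t')|\Big|\le16W\|\lambda\|_\infty.\tag{4}$$
Indeed, at most $6W$ of these rounds lie outside the cores, and each contributes at most $2\|\lambda\|_\infty$. The core rounds and the two prediction terms contribute at most $3\|\lambda\|_\infty$ in total. Moreover,
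$$|G_{t+1}-G_t-\lambda_j|\le6T^{-2}\|\lambda\|_\infty\qquad\text{if }t-1,t\in I_j^\circ.\tag{5}$$

Now let $1=\tau_0<\tau_1<\cdots$ and $P\ge W^2$. Suppose each block $[\tau_{k-1},\tau_k)$ meets at most three cells and contains a chosen cell $C_k$ of length at least $P/2$. Put slope $\lambda_k$ on $C_k$ and zero on all other cells. By (4), the linear map
$$\lambda\mapsto\big((G_{\tau_k}-G_{\tau_{k-1}})/|C_k|\big)_k$$
is within $32W/P$ of the identity in the $\infty$-operator norm. Hence every vector $y$ is exactly the image of some $\lambda$ with
$$\|\lambda-y\|_\infty\le64W\|y\|_\infty/P.\tag{6}$$

**Step 3: halving the cells.** After $k$ refinements we maintain the following. The first cell has length $L$. There are $2^k$ further cells, each of length within $400W$ of $P=L2^{-k}$. The error is at most $(k+1)T^{-3}$.

Suppose $P\ge2W^2$. Using the cells as blocks in Step 2, choose slopes such that $G_{t_j}=(-1)^jP/8$ for all $j\ge1$. By (6), all slopes have magnitude at most $\frac13$, and $(-1)^j\lambda_j\ge\frac15$ for $j\ge2$.

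Fix $j\ge2$. By (4) and (6), $G$ is within $40W$ of its linear interpolant on $I_j$. By (5), it is monotone with steps of size at least $\frac16$ on the core, apart from the core's first round. It therefore changes sign once in the core, at a round $t'$ within $200W$ of the cell's midpoint. At core rounds with $t<t'-W$ or $t\ge t'+W$, we have $|G_t|\ge W/6$.

Split each $I_j$ with $j\ge2$ at its round $t'$. Add one gate with test $\lambda_J$, and use its output together with $J$ as the new label. The error grows by at most $e^{-W/(3b)}\le T^{-3}$. The new lengths are within $200W+200W$ of $P/2$, so the invariant is preserved.

Stop when $W^2\le P<2W^2$. This takes at most $\log_2T$ refinements and leaves $2M+1$ cells, where $M=L/(2P)\ge T/b^{14}$ is a power of two.

**Step 4: ramps.** Put slope $\frac14$ on the even cells. Apply Step 2 with $\tau_j=s_j+u$ and $C_j=I_{2j-1}$ to add slopes on the odd cells that make every $G_{s_j+u}$ zero. The increments to be cancelled are at most $P/4+O(W)$, so the added slopes lie in $[-1,1]$.

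By (5), the gap grows by at least $\frac15$ per round through the core of $I_{2j}$, again apart from its first round. The other $O(W)$ rounds near $I_{2j}$ are at distance at least $P/2-O(W)$ from $s_j$, and the gap changes by at most $3$ per round. This gives the stated bound at all rounds near $I_{2j}$. ∎

### A.3 Proof of Lemma 4.1

We use Lemma 4.3 with $b=\log^2T$. The gate sizes chosen below all give width at most $b$.

The label is unreliable in the first $W$ rounds, so we need a correction there. For a test $F$, define
$$F^\circ=\frac F{4W}+\lambda\mathbf 1\{\xi_0=-1\},$$
where $\lambda$ is chosen so that $\sum_{t\le W}F_t^\circ=0$. Since $u_1=\frac12$, we have $|\lambda|\le\frac12$. Thus $F^\circ$ is a test, $\sum_{t\le W}|F_t^\circ|\le\frac12$, and $|F_t^\circ-F_t/(4W)|\le T^{-3}$ for $t>W$.

It suffices to construct a function $\Pi$ of the gates outside the clock, with $|\Pi|\le1$, such that for all $j$,
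$$|\Pi_{s_j}|\ge T^{-\varepsilon/4},\qquad|\Pi_t|\le T^{-2}\quad\text{for all }t\ne s_j\text{ near }I_{2j}.\tag{7}$$
Given $\omega$, we then take
$$F=\Pi\cdot\sum_j\frac{\omega_jT^{-\varepsilon/4}}{\Pi_{s_j}}\mathbf 1\{J=2j\}.$$
The two factors depend on disjoint sets of players, so they are independent in each round. Every $t\in(W,s_M]$ is near an even cell or in the core of an odd cell. Hence $F_t$ is within $2T^{-2}$ of $T^{-\varepsilon/4}\sum_j\omega_j\mathbf 1\{t=s_j\}$. The test $f=F^\circ$ proves the lemma with $\delta=T^{-\varepsilon/4}/(4W)$.

Below, a gate has *offset* $u$ if its test is $f^{(u)}$.

**Case (a).** Put $m=\lceil\log T\rceil$. Use one gate $\zeta_u$ of offset $u$ for each $0<|u|\le2m$. Also use $m$ gates $\zeta_k^-$ of offset $-m$ and $m$ gates $\zeta_k^+$ of offset $m$.

Including the clock, there are at most $8\log T$ gates. Each can therefore have odd size at least $n/(25\log T)$, and so width at most $\alpha/6$, where $\alpha=210c\log T\le m$. Define
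$$\Pi=\prod_{0<|u|\le2m}\zeta_u\cdot\prod_{k=1}^m\mathbf 1\{\zeta_k^-=1,\ \zeta_k^+=-1\}.$$
Let $t$ be near $I_{2j}$. Distinct gates are independent, so Lemmas 4.2 and 4.3 give the following.

- If $0<|t-s_j|\le2m$, the gate $\zeta_{t-s_j}$ is tied, and $\Pi_t=0$.
- If $|t-s_j|>2m$, each indicator has mean at most $e^{-2m/\alpha}\le e^{-2}$, and $|\Pi_t|\le T^{-2}$.
- If $t=s_j$, then $\int_0^\infty\log\tanh x\,dx=-\pi^2/8$ and $e^{-x}\le1/x$ give
$$|\Pi_t|\ge\prod_{u\ge1}\tanh^2(u/\alpha)\cdot(1+e^{-2m/\alpha})^{-2m}\ge e^{-\pi^2\alpha/4}e^{-\alpha}\ge T^{-840c}.$$

This proves (7).

**Case (b).** Here a small gap forces a small mean output. We use this to suppress distant rounds with fewer ties. Put $\tau=B/\sqrt n\in[1,\log T]$ and $\alpha=240\tau$, and set
$$r=\Big\lceil\frac{\varepsilon\log T}{400\log\log T}\Big\rceil,\qquad m=\Big\lceil\frac{500}{\varepsilon}\,\alpha\log(K\log T)\Big\rceil.$$
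The hypothesis gives $m\le r$ and $K\le\sqrt T$.

Use three large gates $\zeta^-,\zeta^0,\zeta^+$ of offsets $-m,0,m$, with odd sizes between $n/30$ and $n/10$. Their widths are at most $\alpha/6$. There will be at most $3\log T$ other gates, including the clock. Sharing $n/2$ players among them gives odd sizes at least $n/(18\log T)$ and widths at most $b$.

Define
$$\chi^-=\mathbf 1\{J\text{ even},\ \zeta^-=1,\ \zeta^0=-1\},\qquad\chi^+=\mathbf 1\{J\text{ even},\ \zeta^0=1,\ \zeta^+=-1\}.$$
By Lemmas 4.2 and 4.3, for $t$ near $I_{2j}$ with $|t-s_j|\ge m$,
$$\chi_t^\pm\le e^{-2(|t-s_j|-m)/\alpha}.\tag{8}$$
Together with the clock's error bound, this gives $\chi_t^\pm\le T^{-2}$ at all rounds $W<t<t_{2M}$ outside the even cores.

On $I_{2j}^\circ$, the sequences $\chi_t^-$ and $\chi_t^+$ differ from the indicators of $[s_j-m,s_j)$ and $[s_j,s_j+m)$, respectively, by $O(\alpha)$ in total. Since $m/\alpha\to\infty$, their sums $A_j^\pm$ over this core lie in $[0.9m,1.1m]$. Hence
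$$F=\frac12\chi^--\sum_j\frac{A_j^-}{2A_j^+}\mathbf 1\{J=2j\}\,\chi^+$$
is a test. Up to an error of $T^{-2}$ per round, $F_t$ sums to zero over each even core. By (8), the gap $G$ of $F^\circ$ therefore satisfies
$$G_{s_j}\ge\frac{m/2-O(\alpha)}{4W}-O(1/T)\ge\frac1W,$$
$$|G_t|=O(\alpha e^{-2m/\alpha}+1/T)\qquad\text{for }t\in I_{2j}^\circ\text{ with }|t-s_j|>2m.$$
In the second line, the choice of $m$ gives $K|G_t|\le(\log T)^{-800/\varepsilon}\le T^{-2/r}$.

Use $r$ gates $\rho_1,\dots,\rho_r$ with test $F^\circ$, and a further gate $\zeta_u$ of offset $u$ for each $0<|u|\le2m$. Define
$$\Pi=\mathbf 1\{\zeta^-=1,\ \zeta^+=-1\}\cdot\prod_{k=1}^r\rho_k\cdot\prod_{0<|u|\le2m}\zeta_u.$$
Let $t$ be near $I_{2j}$.

- If $t$ is outside the core, the indicator has mean at most $T^{-2}$.
- If $t$ is in the core and $|t-s_j|>2m$, Lemma 4.2 gives $|\Pi_t|\le(K|G_t|)^r\le T^{-2}$.
- If $0<|t-s_j|\le2m$, one gate is tied, and $\Pi_t=0$.
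- If $t=s_j$, the indicator has mean at least $\frac12$. Each of the other factors, of which there are at most $5r$, has absolute mean at least $\tanh(1/(Wb))\ge\log^{-15}T$. So $|\Pi_t|\ge\frac12(\log T)^{-75r}\ge T^{-\varepsilon/4}$.

This proves (7). ∎

## Appendix B. Proofs for the upper bound

We write $\lesssim$ for inequalities up to absolute constants that do not depend on $C_0$.

### B.1 Basic estimates

Let $h(u,u')=\|\sqrt u-\sqrt{u'}\|_2$. We use three facts from Ha and Luo (2026, Lemmas A.2–A.5). The first two concern a positive distribution $u$ on at most $d$ points.

- If $\operatorname{osc}(v)\le\frac12$, then $h(u,\operatorname{softmax}(\log u+v))^2\le\operatorname{Var}_u(v)$.
- If $\lambda>0$, then $h(u,\operatorname{softmax}(\lambda\log u))\le(1+\log d)|\log\lambda|$.
- If $\mu=\bigotimes u_j$ and $\mu'=\bigotimes u_j'$, then $\frac14\|\mu-\mu'\|^2\le h(\mu,\mu')^2\le\sum_jh(u_j,u_j')^2$.

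Centering $v$ under either distribution and using the triangle inequality also gives
$$\big|\operatorname{Var}_u(v)^{1/2}-\operatorname{Var}_{u'}(v)^{1/2}\big|\le\operatorname{osc}(v)\,h(u,u').\tag{9}$$

The profile of loss vectors is $\ell^t=\mathcal L\mu^t$ for a linear map $\mathcal L$ of norm at most $1$. We use this formula to define $\ell^t$ and $y^t=2\ell^t-\ell^{t-1}$ on all of $\mathbb Z$. This redefines $\ell^0$, which changes $\sqrt{\mathcal P_i}$ and $\sqrt{\mathcal V_i}$ by only $O(\beta^{-1/2})$.

Call a round $t$ *regular* if $2\le t<T$. For such $t$, let $F_t$ be the set of free players, and put
$$m_j^t=\frac{\operatorname{Var}_{x_j^t}(y_j^t)^{1/2}}{\beta_j^t}\le\frac2{\beta_j^t},\qquad\phi^t=\Big(\sum_{j\in F_t}(m_j^t)^2\Big)^{1/2},\qquad\psi^t=\Big(\sum_{j\in F_t}(m_j^t/\beta_j^t)^2\Big)^{1/2}.$$
For other $t$, put $F_t=\emptyset$ and $\phi^t=\psi^t=0$.

A free player has $(m_j^t)^2=\Lambda(\beta_j^{t+1}-\beta_j^t)/\beta_j^t$ and $\beta_j^{t+1}\le2\beta_j^t$. Comparing sums with integrals gives
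$$\|\psi\|_{\rm seq}^2\lesssim n\Lambda/\beta^2\le\Lambda,\qquad\sum_{t\le2^k}(\phi^t)^2\lesssim n\Lambda\log(2k)\quad(k=1,2,4,\dots).\tag{10}$$
Cauchy–Schwarz and the definition of a free player give
$$(\phi^t)^2\le2\sqrt n\,\psi^t,\qquad\phi^t\le\beta k_t\psi^t.\tag{11}$$

A regular update first tilts $x_j^t$ to $r_j^t=\operatorname{softmax}(\log x_j^t-y_j^t/\beta_j^t)$. It then rescales the logits by $\beta_j^t/\beta_j^{t+1}$. The facts above give
$$h(r_j^t,x_j^{t+1})\le(m_j^t)^2,\qquad h(x_j^t,x_j^{t+1})\le2m_j^t,\qquad h(\mu^t,\mu^{t+1})\lesssim\phi^t+\frac{\sqrt n}{\beta k_t}.\tag{12}$$
The last bound also holds at $t=1$, where $k_1=1$.

### B.2 Proof of Lemma 4.5

Drop the index $i$, and let $\mathsf z$ be the backward shift. Then $y=(2-\mathsf z)\ell$, and $(2-\mathsf z)^{-1}=\sum_{k\ge0}2^{-k-1}\mathsf z^k$ has norm $1$. Thus
$$(1-\mathsf z)\ell=Ay+(1-\mathsf z)H\ell,\qquad A=(1-\mathsf z)\Phi(2-\mathsf z)^{-1},$$
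where $A$ is smooth and $|A|\le1/24$.

Consider the seminorms $N^t(v)=(\operatorname{Var}_{x^t}(v)/\beta^t)^{1/2}$, and suppose $\operatorname{osc}(v)\le3$. By (9) and (12), $|N^{t+1}(v)-N^t(v)|\lesssim N^t(y^t)/\beta$ at regular $t$. This difference is $O(\beta^{-1/2})$ at $t=1$ and zero at all other rounds.

Telescope from $t-u$ to $t$, and bound $N^s(y^s)$ by $2\beta^{-1/2}$ for $s\notin[1,T]$. This gives
$$\Big(\sum_{t=1}^TN^t(y^{t-u})^2\Big)^{1/2}\le\sqrt{\mathcal V}+O(|u|)\big(\sqrt{\mathcal V}/\beta+\beta^{-1/2}\big).$$
Multiply by $|A_u|$ and sum over $u$. By Minkowski's inequality,
$$\sqrt{\mathcal P}\le\big(\tfrac1{24}+O(1/\beta)\big)\sqrt{\mathcal V}+O\big((1+\|H\mu\|_{\rm seq})/\sqrt\beta\big).$$
Taking $C_0$ large completes the proof. ∎

### B.3 Proof of Lemma 4.6

The symbol of $H$ vanishes on $[-\theta,\theta]$. So there are smooth filters $H_1$ and $\Gamma$ with $H=H_1\Delta$ and $H=\Gamma H\Delta$, and $\hat H_1$ also vanishes on that interval. Since $\Delta\mu$ has finite support, $\|H\mu\|_{\rm seq}$ is finite.

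**Step 1: separating free and capped players.** For $\mu=\bigotimes x_j$ and $v=(v_j)_j$, define
$$\mathcal K(\mu,v)(a)=\mu(a)\sum_j\big(v_j(a_j)-\langle x_j,v_j\rangle\big),\qquad\sigma(\mu,v)^2=\sum_j\operatorname{Var}_{x_j}(v_j).$$
Independence gives $\|\mathcal K(\mu,v)\|\le\sigma(\mu,v)$. Let $\eta_j^t=\mathbf 1\{j\in F_t\}/\beta_j^t$, and write $\eta v=(\eta_jv_j)_j$.

At a regular round, let $F$ and $S$ be the sets of free and capped players, and let subscripts denote marginals. Define
$$X^t=-\mathcal K(\mu^t,\eta^ty^t),\qquad Y^t=\mu_F^{t+1}\otimes(\mu_S^{t+1}-\mu_S^t).$$
Both are zero at other rounds. Put $Z=\Delta\mu-X-Y$.

To bound $Z^t$, consider $\nu_\lambda=\bigotimes_{j\in F}\operatorname{softmax}(\log x_j^t-\lambda\eta_j^ty_j^t)$ for $\lambda\in[0,1]$. We have $\nu_0'\otimes\mu_S^t=X^t$. Each marginal changes by a factor of at most $e^{1/2}$ along this path, so $\|\nu_\lambda''\|\le2\sigma(\nu_\lambda,\eta^ty^t)^2\le4(\phi^t)^2$. By (12), $\|\mu_F^{t+1}-\nu_1\|\le2(\phi^t)^2$.

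Hence $\|Z^t\|\lesssim(\phi^t)^2$ for $t\ne1$, and $\|Z^1\|\le2$. By (10) and (11),
$$\|Z\|_{\rm seq}\lesssim\sqrt{n\Lambda}.\tag{13}$$

**Step 2: the free players.** We first claim that
$$\|\mathcal K(\mu',v)-\mathcal K(\mu,v)\|\le4h(\mu,\mu')\big(\sigma(\mu,v)+\sigma(\mu',v)\big).\tag{14}$$
This is immediate if $h:=h(\mu,\mu')>\frac12$. Otherwise, let $V$ be $\sum_jv_j(a_j)$ centered under $\mu$, and put $E=\|(\mu'-\mu)V\|$. The left side of (14) is at most $2E$. Cauchy–Schwarz gives $E\le h\cdot(\sigma(\mu,v)+\sigma(\mu',v)+E)$, which proves the claim.

Now write
$$(HX)^t=-\mathcal K\big(\mu^t,\eta^t(Hy)^t\big)+\sum_uH_uD_u^t,$$
where $D_u^t=\mathcal K(\mu^t,\eta^ty^s)-\mathcal K(\mu^s,\eta^sy^s)$ and $s=t-u$. The first term has sequence norm at most $(3\sqrt n/\beta)\|H\mu\|_{\rm seq}$.

Let $r$ range over $\min(s,t)\le r<\max(s,t)$. We have $\sigma(\mu^s,\eta^sy^s)=\phi^s$. By (9) and (12),
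$$\sigma(\mu^t,\eta^sy^s)\le\phi^s+6\sum_r\big(\psi^r+\|\eta^s-\eta^r\|_2\big).$$
Replacing $\eta^t$ by $\eta^s$ and then applying (14) therefore yields
$$\|D_u^t\|\lesssim\|\eta^t-\eta^s\|_2+\sum_r\big(\psi^r+\|\eta^s-\eta^r\|_2+h(\mu^r,\mu^{r+1})\,\phi^s\big).$$
When $r,s\ge1$, we have $k_s\le2(1+|u|)k_r$. So (11) and (12) bound the last product by $O((1+|u|)\sqrt n(\psi^r+\psi^s))$. The product is zero otherwise. Consequently,
$$\|D_u^t\|\lesssim(1+|u|)^2\sum_{|r-t|\le|u|}\big(\sqrt n\,\psi^r+\|\Delta\eta^r\|_2\big).$$

Each sequence $\eta_j$ has total variation $O(1/\beta)$. Indeed, $1/\beta_j^t$ is monotone, the two boundary jumps are at most $1/\beta$, and reaching or leaving the cap $\beta k$ causes a jump of size $O(1/(\beta k))$ at most twice for each $k=1,2,4,\dots$. Thus $\sum_r\|\Delta\eta^r\|_2^2\lesssim1$. Since $H$ is smooth, (10) gives
$$\|HX\|_{\rm seq}\le\frac3{C_0}\|H\mu\|_{\rm seq}+O(\sqrt{n\Lambda}).\tag{15}$$

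**Step 3: the capped players.** Let *epoch* $k$ consist of the regular rounds with $k_t=k$, and let $Y_k$ equal $Y$ on this epoch and zero elsewhere. Section B.4 proves that
$$\|HY_k\|_{\rm seq}\lesssim\sqrt{n\Lambda}\,k^{-1/3}.\tag{16}$$
Sum this over $k=1,2,4,\dots$. Combining $H=\Gamma H\Delta$ with (13) and (15) gives
$$\|H\mu\|_{\rm seq}\le\frac{3|\Gamma|}{C_0}\|H\mu\|_{\rm seq}+O(\sqrt{n\Lambda}).$$
For $C_0\ge6|\Gamma|$, the first term can be absorbed into the left side. ∎

### B.4 Proof of (16)

The epoch has at most $2^k$ rounds, and $\|Y_k^t\|\lesssim1/k$ by (12).

**Step 1: a filter with finite support.** Let $w=C_1k$ for a large absolute integer $C_1$, which we fix before $C_0$. Put $p_0=\sin^2(\theta/2)$ and $q=\lceil p_0w/2\rceil$. We use the maximally flat filter $Q$ (Herrmann, 1971), with symbol
$$\hat Q(\omega)=\Pr\big[\operatorname{Bin}(w,\sin^2(\omega/2))\ge q\big].$$
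It is supported on $[-w,w]$ and has three further properties.

1. $|Q|\lesssim\log w$. The symbol is even, lies in $[0,1]$ and is monotone on $[0,\pi]$, so $|Q_u|\le1/|u|$ for $u\ne0$.
2. $\|(Qz)^t\|\le6^w\sup_{u\ge t-w}\|\Delta^{2q}z^u\|$. Indeed, $\hat Q/(4\sin^2(\omega/2))^q$ is a trigonometric polynomial of degree at most $w-q$, and the union bound shows that it is at most $\binom wq\le2^w$.
3. $|H_1(I-Q)|\lesssim e^{-k}$. For $\theta\le|\omega|\le\pi$, Chernoff's bound shows that $1-\hat Q$ and its derivative are $O(we^{-\Omega(p_0w)})$. For the derivative, use $\frac d{dp}\Pr[\operatorname{Bin}(w,p)\ge q]=w\Pr[\operatorname{Bin}(w-1,p)=q-1]$. The norm of a filter is at most a constant times the $C^1$ norm of its symbol, so the claim holds for large $C_1$.

By property 3,
$$\|HY_k\|_{\rm seq}\lesssim\|Q\Delta Y_k\|_{\rm seq}+2^{k/2}e^{-k}.$$

Call $t$ *good* if the window $[t-4w,t+4w]$ lies in the epoch and the set $S$ of capped players is constant on it. Within an epoch $S$ only grows, so it changes at most $n$ times. Thus $(Q\Delta Y_k)^t$ is nonzero at only $O(nw)$ rounds that are not good. By property 1, these contribute $O(\sqrt{nw}\log w/k)\lesssim\sqrt n\,k^{-1/3}$ to the sequence norm.

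**Step 2: freezing the free players.** Fix a good $t$, and put $\Psi(z)=\bigotimes_{j\in S}\operatorname{softmax}(z_j/\sqrt n)$. On the window, the scaled logits $z_j^u=-\sqrt n(L_j^{u-1}+\ell_j^{u-1})/\beta_j^u$ satisfy
$$\mu_S^u=\Psi(z^u),\qquad\Delta z^u=\mathcal M(2\mu^u-\mu^{u-1}),$$
where $\mathcal M$ is a fixed linear map of norm at most $\kappa=1/(C_0k)$.

Let $t_0=t-4w$. Define a frozen trajectory by $\bar z^u=z^u$ for $u=t_0,t_0+1$, and
$$\bar\mu^u=\mu_F^t\otimes\Psi(\bar z^u)\quad(u\ge t_0),\qquad\Delta\bar z^u=\mathcal M(2\bar\mu^u-\bar\mu^{u-1})\quad(u>t_0).$$

On the tube $\|\operatorname{Im}z\|_\infty\le1$, the map $\Psi$ is holomorphic and has norm at most $\cos(1/\sqrt n)^{-n}\le2$. Cauchy's estimate gives $\|D^r\Psi\|\le2r^r\le2e^rr!$ at real points.

For any sequence $z$, put $\zeta(\lambda)=\prod_{i=1}^r(I+\lambda_i\Delta)z^u$. The fundamental theorem of calculus and the chain rule give
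$$\Delta^r\Psi(z)^u=\int_{[0,1]^r}\sum_\pi D^{|\pi|}\Psi(\zeta)\big[\partial_P\zeta:P\in\pi\big]\,d\lambda,\tag{17}$$
where $\pi$ ranges over partitions of $\{1,\dots,r\}$. Each $\partial_P\zeta$ is a convex combination of the vectors $\Delta^{|P|}z^{u'}$ with $u\le u'\le u+r-|P|$.

Let $a_r$ and $\gamma_r$ be the suprema of $\|\Delta^r\bar z^u\|$ and $\|\Delta^r\bar\mu^u\|$ over $u\ge t_0+r$. Put $a(x)=\sum_{r\ge1}a_rx^r/r!$ and $\gamma(x)=\sum_{r\ge0}\gamma_rx^r/r!$. The recursion and (17) give, coefficient by coefficient,
$$a'\le3\kappa\gamma,\qquad\gamma\le\frac2{1-ea}.$$
The corresponding equalities have solution $\gamma=2(1-12e\kappa x)^{-1/2}$. Induction on $r$ therefore gives
$$\gamma_r\le2(33\kappa r)^r\qquad(r\ge1).$$
Take $r=2q+2\le2w$. By property 2, for $C_0$ large,
$$\|(Q\Delta^2\bar\mu)^t\|\le2\cdot6^w(66C_1/C_0)^{p_0w}\le e^{-k}.\tag{18}$$

**Step 3: the cost of freezing.** Put $E_t=\sum_{|u-t|\le4w}\phi^u$. By (12), $\|\Delta\mu_F^u\|\le4\phi^u$. So on the window,
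$$\|\mu^u-\bar\mu^u\|\le4E_t+2\|z^u-\bar z^u\|.$$
Since $\kappa w\le1$, the discrete Grönwall inequality gives
$$\|z^u-\bar z^u\|+\|\mu^u-\bar\mu^u\|\lesssim E_t,\qquad\|\Delta(z-\bar z)^u\|\lesssim E_t/k.$$

From here on let $|u-t|\le2w$. We have $\|\Delta z^u\|,\|\Delta\bar z^u\|\lesssim1/k$ and $\|\Delta^2\bar z^u\|\lesssim1/k^2$. Applying (17) with $r=1$ to both trajectories gives
$$\|\Delta(\mu-\bar\mu)^u\|\lesssim\phi^u+E_t/k.$$
The two recursions then give
$$\|\Delta^2(z-\bar z)^u\|\lesssim(\phi^{u-1}+\phi^u)/k+E_t/k^2.$$
By (17) with $r=2$, the same bound holds for $\Delta^2(\Psi(z)-\Psi(\bar z))^u$. Finally,
$$\Delta Y^u=\mu_F^{u+1}\otimes\Delta^2\mu_S^u+\Delta\mu_F^{u+1}\otimes\Delta\mu_S^{u+1}.$$
Since $\gamma_2\lesssim1/k^2$, it follows that
$$\|\Delta Y^u-\Delta^2\bar\mu^u\|\lesssim(\phi^{u-1}+\phi^u+\phi^{u+1})/k+E_t/k^2.$$

Apply $Q$ and take the sequence norm over good $t$. By Young's inequality, property 1, (18) and (10), the good rounds contribute at most a constant times
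$$2^{k/2}e^{-k}+\frac{\log w}k\Big(\sum_{u\le2^k}(\phi^u)^2\Big)^{1/2}\lesssim\sqrt{n\Lambda}\,k^{-1/3}.$$
This proves (16). ∎

## Appendix C. Proof of Proposition 3.4

**CAOH.** Lemma D.2 of Ha and Luo (2026), with the bounds in the proof of their main theorem, shows that self-play of CAOH with $\beta=128\sqrt n$ satisfies
$$\sum_{t<T}\Big\|\frac{\sqrt{x_i^{t+1}}}{\beta_i^{t+1}}-\frac{\sqrt{x_i^t}}{\beta_i^t}\Big\|_2^2=O(\Lambda/\beta^2).$$
Each summand is at least $h(x_i^t,x_i^{t+1})^2/(\beta_i^t\beta_i^{t+1})$.

Suppose CAOH stays in $(0,b/7]$ for $b=T^{1/20}$. Apply Lemma 4.3 with gates of size one, and give another player the test $f^{(0)}$. This player's mean action moves from $0$ to at least $\tanh1$ within $\lceil6b\rceil$ rounds of each $s_j$. By Cauchy–Schwarz, the sum above is $\Omega(M/b^3)=\Omega(b^3)$, a contradiction.

**MCOH.** The inverse step sizes up to round $T$ are $O(\log^{3/2}T)$. So Lemma 4.3 applies with $b=\log^2T$ and gates of size one. A player with test $f^{(0)}$ is uniform at each $s_j$, where its two losses differ by at least $\frac15$. Theorem 3.3 then gives
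$$R_i^{s_M}\le O(\sqrt{\log T})-\Omega(M/\log^{3/2}T)\le-T/\log^{30}T.\qquad∎$$
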